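\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{On the Landscape of Dropout at Every Rate: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mianjy, Arora and Vidal showed that dropout in a shallow linear network equalizes the hidden nodes and shrinks the spectrum of the target map. For tied weights and small dropout rates, they also showed that local minima are global and saddle points are strict. We derive both results from one short argument, which tests a critical point against a plane rotation and a rank-one perturbation. It uses only calculus and the spectral theorem. It needs no bound on the dropout rate, and a standard lifting extends all of its conclusions to untied weights.
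\end{abstract}

\section{Introduction}

Dropout regularizes a neural network by switching off a random set of hidden nodes at each training step \citep{srivastava}. Its effect can be computed exactly for a linear network $x\mapsto UV^\top x$ with $r$ hidden nodes, where $U\in\R^{d_1\times r}$ and $V\in\R^{d_2\times r}$. Suppose that $\E[xx^\top]=I$, that the target is $Mx$, and that node $i$ is kept according to an independent variable $b_i\sim\mathrm{Ber}(\theta)$. Splitting the expected loss $\E\|Mx-\theta^{-1}U\diag(b)V^\top x\|^2$ into bias and variance gives
\begin{equation}\label{eq:f}
f(U,V)=\|M-UV^\top\|_F^2+\lambda\sum_{i=1}^r\|u_i\|^2\|v_i\|^2,
\qquad \lambda=\frac{1-\theta}{\theta},
\end{equation}
where $u_i,v_i$ are the columns of $U,V$ \citep{cavazza}.

\citet{mav}, henceforth MAV, describe this non-convex objective in two parts. Their landscape theorem (Theorem~4.3) concerns tied weights, $U=V$. With $m_1\ge m_2\ge\cdots$ the singular values of $M$, it says that every local minimum is global and every saddle point is strict, provided that
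\begin{equation}\label{eq:small}
\lambda<\frac{r\,m_r}{m_1+\dots+m_r-r\,m_r}.
\end{equation}
It rests on their characterization of the global minima (Theorems~2.3 and~2.4, and Theorems~3.4 and~3.6 for untied weights). At a global minimum the network is \emph{equalized}, meaning that $\|u_i\|\|v_i\|$ does not depend on $i$, and $UV^\top$ is an explicit soft-thresholding of $M$.

MAV first solve the global problem and then classify the critical points. We show that the first stage can be omitted. The local optimality conditions already determine the value of the objective, and a global minimum satisfies them, so every point that satisfies them is a global minimum. This gives the following.
\begin{enumerate}
\item A single proof, under a page long, of both the landscape theorem and the characterization of the optima for tied weights.
\item The removal of condition~\eqref{eq:small}, whose necessity MAV left open. The condition excludes every positive dropout rate when $r>\rank M$.
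\item A reduction of untied weights to tied weights, which recovers their characterization of the untied optima and extends the landscape theorem to that case.
\end{enumerate}
Section~\ref{sec:tied} treats tied weights and Section~\ref{sec:untied} untied weights. Section~\ref{sec:geometry} reads off the landscape theorem and compares the argument with earlier ones. Complete proofs of the two theorems are in Appendices~\ref{app:tied} and~\ref{app:untied}.

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms, and $(t)_+=\max\{t,0\}$. A sum over $k\le r$ of terms from a list stops at the end of the list if there are fewer than $r$ terms.

A \emph{second-order point} of a smooth function is a point where the gradient vanishes and the Hessian is positive semidefinite. Along any smooth curve through such a point, the first derivative of the function there is zero and the second is nonnegative. Every local minimum is a second-order point. A critical point that is not a second-order point has a negative Hessian eigenvalue and, as in MAV, is called a \emph{strict saddle}.

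\section{Autoencoders with tied weights}\label{sec:tied}

For $M\in\R^{d\times d}$ and $U=V\in\R^{d\times r}$, the objective~\eqref{eq:f} becomes
\begin{equation}\label{eq:g}
g_M(U)=\|M\|_F^2-2\tr(U^\top MU)+\|U^\top U\|_F^2+\lambda\sum_{i=1}^r(U^\top U)_{ii}^2 .
\end{equation}
Replacing $M$ by $(M+M^\top)/2$ changes $g_M$ by a constant, so we take $M$ symmetric. It need not be positive semidefinite. The optima are governed by one number.

\begin{definition}[Threshold]\label{def:threshold}
The \emph{threshold} of a finite list $m_1\ge m_2\ge\cdots$ is the zero $\alpha$ of
\[
\varphi(t)=rt-\lambda\sum_{k\le r}(m_k-t)_+ .
\]
\end{definition}

The function $\varphi$ is continuous and strictly increasing, with $\varphi(0)\le0$ and $\varphi(t)=rt$ for large $t$. Hence $\alpha$ exists, is unique, and is nonnegative.

\begin{theorem}\label{thm:tied}
Let $r\ge1$ and $\lambda\ge0$. Let $M$ be symmetric with eigenvalues $m_1\ge\dots\ge m_d$, and let $\alpha$ be their threshold. The following are equivalent.
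\begin{enumerate}
\item[(a)] $U$ is a global minimum of $g_M$.
\item[(b)] $U$ is a second-order point of $g_M$.
\item[(c)] $\lambda\|u_i\|^2=\alpha$ for all $i$, and for some orthonormal basis $(w_k)$ with $Mw_k=m_kw_k$,
\[
UU^\top=\sum_{k\le r}(m_k-\alpha)_+\,w_kw_k^\top .
\]
\end{enumerate}
\end{theorem}

The content is in (b)$\Rightarrow$(c). Rotating two columns shows that all the numbers $\lambda\|u_i\|^2$ have a common value $\tau$. The gradient equation then says that $UU^\top$ agrees with $M-\tau I$ on the column space of $U$. A rank-one perturbation shows that this space carries the largest eigenvalues of $M$, and taking the trace gives $\tau=\alpha$.

\begin{remark}[Closed form]\label{rem:closed}
The threshold is the shrinkage level of MAV. Put $\kappa_j=(m_1+\dots+m_j)/j$. For $j\le r$ we have $\varphi(m_j)=(r+\lambda j)m_j-\lambda j\kappa_j$, and this is positive exactly when $m_j>\alpha$. So the number of nonzero terms in~(c) is
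\[
\rho=\max\Big\{j\le r:\ m_j>\frac{\lambda j\kappa_j}{r+\lambda j}\Big\},
\qquad\text{and $\varphi(\alpha)=0$ gives}\qquad
\alpha=\frac{\lambda\rho\kappa_\rho}{r+\lambda\rho}.
\]
If no such $j$ exists, there are no nonzero terms and $\alpha=0$.
\end{remark}

\section{Linear networks with untied weights}\label{sec:untied}

The same statement holds for the general objective~\eqref{eq:f}, with singular values in place of eigenvalues.

\begin{theorem}\label{thm:untied}
Let $r\ge1$ and $\lambda>0$. Let $M\in\R^{d_1\times d_2}$ have nonzero singular values $m_1\ge m_2\ge\cdots$, and let $\alpha$ be their threshold. The following are equivalent.
\begin{enumerate}
\item[(a)] $(U,V)$ is a global minimum of $f$.
\item[(b)] $(U,V)$ is a second-order point of $f$.
\item[(c)] $\lambda\|u_i\|\|v_i\|=\alpha$ for all $i$, and for some singular value decomposition $M=\sum_km_kp_kq_k^\top$,
\[
UV^\top=\sum_{k\le r}(m_k-\alpha)_+\,p_kq_k^\top .
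\]
\end{enumerate}
\end{theorem}

The proof rescales each node so that $\|u_i\|=\|v_i\|$. The gradient equations then force $U^\top U=V^\top V$, and stacking $U$ on $V$ produces a second-order point of a tied problem.

By (c) and Definition~\ref{def:threshold}, an optimum has $\|UV^\top\|_*=r\alpha/\lambda$. The regularizer there equals $r\alpha^2/\lambda=\frac{\lambda}{r}\|UV^\top\|_*^2$, which is the formula in MAV's Theorem~3.4. In the tied case it equals $\frac\lambda r\|U\|_F^4$, as in their Theorem~2.3.

\begin{remark}[Truncation]
MAV's Theorems~2.4 and~3.6 write the optimal product as a sum over all $k$, with $M$ implicitly positive semidefinite in the tied case. That sum agrees with~(c) unless $m_{r+1}>\alpha$. In the latter case it has rank greater than $r$ and must be cut off at $k=r$, as \citet[Section~2.4]{senen} pointed out.
\end{remark}

\section{Geometry of the Dropout Objective}\label{sec:geometry}

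The implication (b)$\Rightarrow$(a) in the two theorems is the landscape theorem, now without condition~\eqref{eq:small}.

\begin{corollary}\label{cor:landscape}
Let the target $M$ and the width $r$ be arbitrary. For $g_M$ with any $\lambda\ge0$, and for $f$ with any $\lambda>0$, every local minimum is global and every other critical point is a strict saddle.
\end{corollary}

Indeed, a local minimum is a second-order point, and so is any critical point that is not a strict saddle. By (c), all local minima are also equalized when $\lambda>0$.

\begin{remark}[Why the bound on $\lambda$ disappears]
To leave a critical point of too small a rank, MAV increase all $r$ singular values of $U$ together. This adds weight along unhelpful eigenvectors as well as helpful ones. For example, take $M=\diag(1,1,0)$, $r=3$, and the critical point whose columns all equal $e_1/\sqrt{3+\lambda}$. The second derivative along their curve is $4(\lambda-3)/(\lambda+3)$, which is positive for $\lambda>3$. We add one eigenvector only. By~\eqref{eq:rankone} below, the second derivative along $e_2z^\top$, for a unit vector $z$ with $Uz=0$, is $-12/(\lambda+3)$.
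\end{remark}

The closest earlier proof is that of MAV. Its global part constructs an equalizing rotation recursively, and then uses von Neumann's trace inequality, the KKT conditions, a matrix inversion formula and a monotonicity lemma to select the rank. Its local part adds a bound on critical points, the rotation of two columns, and a three-case analysis with two further curves. We keep two of their ideas: the rotation of two columns (their Lemma~D.2), and the fact that an equalized critical point spans an invariant subspace of $M$ (in their Lemma~D.3). Both are proved again below. The remaining steps are replaced by the expansion~\eqref{eq:rankone}, the uniqueness of the threshold, and the existence of a minimum.

Later arguments address global minima. \citet{ma} bound the regularizer of a deep linear network below by a squared nuclear norm, and rely on MAV for attainment with one hidden layer. \citet{pal} obtain equalization by duplicating nodes, which requires the width to vary. We know of no earlier proof of Corollary~\ref{cor:landscape} for all dropout rates.

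Our other ingredients have precedents too. Perturbing toward an unused eigenvector is the classical way to treat unregularized factorization; see \citet{baldi} and \citet[Appendix~A]{zhang}. Stacking two factors into a symmetric problem is used by \citet{tu} and \citet{ge}. Passing to a critical point with $U^\top U=V^\top V$ is used by \citet{zhu} for linear networks without dropout. For global minima of~\eqref{eq:f}, \citet[Section~2.5]{senen} show that $\|u_i\|=\|v_i\|$ for all $i$ implies $U^\top U=V^\top V$. We prove and use this at every critical point.

\section{Discussion}

In a shallow linear network, equalization and spectral shrinkage both follow from the second-order conditions, and together they fix the value of the objective. This is why dropout creates no spurious local minima at any rate or width. The argument is qualitative: it gives no convergence rate for stochastic gradient descent. It also does not construct optimal factors, for which MAV's equalization algorithm remains available.

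\appendix

\section{Proof of the Theorem in Section~\ref{sec:tied}}\label{app:tied}

\begin{proof}[Proof of Theorem~\ref{thm:tied}]
Clearly (a) implies (b). We prove (b)$\Rightarrow$(c) in three steps.

\medskip\noindent\emph{Step 1: rotate two columns.}
For $i\ne j$, replace $u_i,u_j$ by $u_i\cos t+u_j\sin t$ and $u_j\cos t-u_i\sin t$. This preserves $UU^\top$ and the sum of the two squared norms. Their difference is
\[
h(t)=(\|u_i\|^2-\|u_j\|^2)\cos2t+2u_i^\top u_j\sin2t .
\]
Along this curve $g_M$ is a constant plus $\frac\lambda2h^2$, and $h''=-4h$. So (b) gives $\lambda hh'=0$ and $\lambda\big((h')^2-4h^2\big)\ge0$ at $t=0$, which together force $\lambda h(0)=0$. Thus $\tau:=\lambda\|u_i\|^2$ does not depend on $i$.

\medskip\noindent\emph{Step 2: use the gradient.}
By Step~1,
\[
0=\nabla g_M(U)=4(UU^\top+\tau I-M)U .
\]
So $M$ agrees with $UU^\top+\tau I$ on the column space of $U$, and in particular preserves it. Being symmetric, $M$ has an orthonormal eigenbasis in which each vector is either in that space (\emph{used}) or orthogonal to it (\emph{unused}). A used vector with eigenvalue $m$ is an eigenvector of $UU^\top$ with eigenvalue $m-\tau$. This is positive, since $UU^\top$ is positive definite on the column space of $U$.

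\medskip\noindent\emph{Step 3: add an unused vector.}
Let $\mu$ be the least eigenvalue of $U^\top U$, with unit eigenvector $z\in\R^r$. Let $w$ be unused, with eigenvalue $m$. Since $U^\top w=0$, passing from $U$ to $U+twz^\top$ adds $t^2zz^\top$ to $U^\top U$ and adds $t^2m$ to $\tr(U^\top MU)$. By~\eqref{eq:g},
\begin{equation}\label{eq:rankone}
g_M(U+twz^\top)=g_M(U)+2t^2(\mu+\tau-m)+O(t^4).
\end{equation}
Hence $m-\tau\le\mu$ for every unused vector. For a used vector, $m-\tau$ is a nonzero eigenvalue of $UU^\top$, hence of $U^\top U$, so $m-\tau\ge\mu$. We can therefore order the basis as $w_1,\dots,w_d$, with $Mw_k=m_kw_k$ and the used vectors first. There are $\rank U\le r$ used vectors. If there are fewer than $r$, then $\mu=0$ and $(m-\tau)_+=0$ for every unused vector. In all cases,
\[
UU^\top=\sum_{k\le r}(m_k-\tau)_+\,w_kw_k^\top .
\]
Taking the trace and multiplying by $\lambda$ gives $r\tau=\lambda\sum_{k\le r}(m_k-\tau)_+$. So $\tau=\alpha$, and (c) holds.

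\medskip\noindent\emph{(c)$\Rightarrow$(a).}
At every point satisfying (c), the objective has the same value,
\begin{equation}\label{eq:value}
\sum_{k\le r}\min\{m_k,\alpha\}^2+\sum_{k>r}m_k^2+\alpha\sum_{k\le r}(m_k-\alpha)_+ .
\end{equation}
A global minimum exists, because $g_M(U)\ge\|M-UU^\top\|_F^2\to\infty$ as $\|U\|_F\to\infty$. It satisfies (c) by what we have just proved. So \eqref{eq:value} is the minimum value.
\end{proof}

\section{Proof of the Theorem in Section~\ref{sec:untied}}\label{app:untied}

\begin{proof}[Proof of Theorem~\ref{thm:untied}]
Again (a) implies (b), and we start with (b)$\Rightarrow$(c).

\medskip\noindent\emph{Step 1: rescale.}
For $c>0$, the invertible linear map $(u_i,v_i)\mapsto(cu_i,v_i/c)$ preserves $UV^\top$ and $\|u_i\|\|v_i\|$. It therefore preserves $f$ and the set of its second-order points. If $u_i$ and $v_i$ are both nonzero, a suitable $c$ makes their norms equal. If just one is zero, we reach $(0,0)$ in the limit $c\to0$ or $c\to\infty$, and the set of second-order points is closed. So we may assume that $\|u_i\|=\|v_i\|$ for all $i$.

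\medskip\noindent\emph{Step 2: use the gradient.}
Put $D=\diag(\|u_1\|^2,\dots,\|u_r\|^2)$, $E=M-UV^\top$ and $B=U^\top U-V^\top V$. The gradient equations are $EV=\lambda UD$ and $E^\top U=\lambda VD$. Computing $U^\top EV$ from each gives $U^\top UD=DV^\top V$. Adding this equation to its transpose gives $BD+DB=0$, that is,
\[
(D_{ii}+D_{jj})B_{ij}=0\qquad\text{for all }i,j .
\]
If $D_{ii}>0$, this forces $B_{ij}=0$. If $D_{ii}=0$, then $u_i=v_i=0$ and again $B_{ij}=0$. Thus $B=0$.

\medskip\noindent\emph{Step 3: stack the factors.}
Let
\[
N=\begin{bmatrix}0&M\\M^\top&0\end{bmatrix},\qquad
Y=\frac1{\sqrt2}\begin{bmatrix}U\\V\end{bmatrix}.
\]
Then $\tr(Y^\top NY)=\tr(U^\top MV)$ and $Y^\top Y=\frac12(U^\top U+V^\top V)$. In~\eqref{eq:g}, apply $\big(\frac{a+b}2\big)^2=ab+\frac14(a-b)^2$ to each entry of $Y^\top Y$, and use $\tr(U^\top UV^\top V)=\|UV^\top\|_F^2$. This gives, identically in $(U,V)$,
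\[
g_N(Y)=f(U,V)+\|M\|_F^2+\frac14\|B\|_F^2+\frac\lambda4\sum_{i=1}^rB_{ii}^2 .
\]
Our point has $B=0$, so it minimizes the last two terms. It is thus a second-order point of every term on the right, and $Y$ is a second-order point of $g_N$. So $Y$ satisfies Theorem~\ref{thm:tied}(c) for some orthonormal eigenbasis of $N$.

It remains to use the standard correspondence between eigenvectors of $N$ and singular vectors of $M$. Write the basis vectors with positive eigenvalues $s_1\ge s_2\ge\cdots$ as $(p_k;q_k)/\sqrt2$. The reflection $(p;q)\mapsto(p;-q)$ anticommutes with $N$, so the vectors $(p_k;-q_k)/\sqrt2$ form an orthonormal eigenbasis for the negative eigenvalues $-s_k$. Orthogonality within and between the two families gives $p_k^\top p_l=q_k^\top q_l=\delta_{kl}$. The upper right block of the spectral decomposition of $N$ then reads $M=\sum_ks_kp_kq_k^\top$. This is a singular value decomposition, so $s_k=m_k$.

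Nonpositive eigenvalues do not affect $\varphi$ on $[0,\infty)$, so the eigenvalues of $N$ also have threshold $\alpha$. The upper right block of the formula for $YY^\top$ is now the required formula for $UV^\top$. The $i$-th column of $Y$ has squared norm $\|u_i\|\|v_i\|$, so $\lambda\|u_i\|\|v_i\|=\alpha$. This proves (c).

\medskip\noindent\emph{(c)$\Rightarrow$(a).}
Every pair satisfying (c) has the value~\eqref{eq:value}. By the rescaling in Step~1, $f$ takes all of its values on the closed set where $\|u_i\|=\|v_i\|$ for all $i$. On that set $f\ge\lambda\sum_i\|u_i\|^4$, which tends to infinity with the norm of $(U,V)$. So a global minimum exists. It satisfies (c), and hence \eqref{eq:value} is the minimum value.
\end{proof}

\end{document}
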